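# The Logarithm in the VC Bound Is a Potential Computable from Unlabeled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that for every binary class of VC dimension $D$, unlabeled data determines a real function $\psi$ on the class with the following property. Whatever the target $f_0$ is, with high probability over $n$ labeled examples every classifier $g$ in the class satisfies
$$\epsilon(g)\le(2+\gamma)\hat\epsilon(g)+\psi(g)-\psi(f_0)+O_\gamma(D/n).$$
Here $\epsilon$ and $\hat\epsilon$ are the generalization and empirical errors, and $\gamma>0$ is arbitrary. The logarithmic factor of the Vapnik–Chervonenkis bound is thus a potential difference, and the potential can be fixed before any label is seen.

It follows that one label-free score gives the errors of all consistent classifiers, up to a common shift, a factor $1+\gamma$, and $O_\gamma(D/n)$. It also follows that every VC class, under every distribution, contains targets for which all empirical risk minimizers attain the rate $D/n$. If the class has a transitive group of symmetries, all targets are of this kind. The constant 2 and the order of the unlabeled sample size are optimal, and the potential has to depend on $n$.

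## 1 Introduction

We work in the semi-supervised model of Kääriäinen [1]. The learner receives $n$ labeled examples $(X_i,Y_i)$ from a distribution $P$ on $\mathcal X\times\{0,1\}$ and $m$ unlabeled examples $X_{n+1},\dots,X_{n+m}$ from the marginal $P_X$, all independent. Classifiers come from a class $F$ of VC dimension at most $D$. We write $\epsilon(g)=P(g(X)\ne Y)$ for the *generalization error* and $\hat\epsilon(g)$ for the *empirical error*. In the *realizable case*, $Y=f_0(X)$ for a *target* $f_0\in F$, and $F_0=\{g\in F\mid\hat\epsilon(g)=0\}$ is the *version space*.

The Vapnik–Chervonenkis bound [2, 3] says that with probability at least $1-\delta$, all $g\in F$ satisfy
$$\epsilon(g)\le 2\hat\epsilon(g)+C\,\frac{D\ln(en/D)+\ln(1/\delta)}{n}.\tag{1}$$
The factor $\ln(en/D)$ cannot be deleted, even on the version space [4]. Hanneke's majority vote [5] attains the optimal realizable rate $(D+\ln(1/\delta))/n$ [6], but in general no supervised learner confined to $F$ does [7]. Uniform bounds without the logarithm are known for halfspaces under special distributions [8, 9], and when the disagreement coefficient, the doubling dimension, or a local entropy is small [10–12]. These parameters can be large at every target, as they are for the class of singletons.

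Kääriäinen asked how unlabeled data can improve error analysis and refine empirical risk minimization (ERM). His realizable bound is the radius of $F_0$. It gains at most a factor of two over the best bound for ERM, so the logarithm remains. Later work has compared supervised and semi-supervised learners marginal by marginal [13, 14]. For finite problems with a known marginal, it has produced randomized proper learners governed by a regularizer on distributions over $F$ [15]. One can also bound $\epsilon(g)$ through the disagreement of $g$ with a surrogate trained on the labels [1, 16], and an optimal surrogate makes this accurate to order $D/n$. These approaches all rest on one good predictor. They leave open how empirical and generalization error are related across the class, below the scale of (1).

We answer this question for every VC class and every marginal. From the unlabeled sample alone we construct a *potential* $\psi\colon F\to\mathbb R$ such that, for each target $f_0$, with probability at least $1-2\delta$ all $g\in F$ satisfy
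$$\epsilon(g)\le(2+\gamma)\hat\epsilon(g)+\psi(g)-\psi(f_0)+C_\gamma\left(\frac{D+\ln(1/\delta)}{n}+\frac{D\ln(em/D)+\ln(1/\delta)}{m}\right).$$
The range of $\psi$ is $O_\gamma(D\ln(en/D)/n)$, so for $m\ge n$ this contains the realizable form of (1), up to constants. It also identifies the classifiers that pay the logarithm: those whose potential is above that of the target. In contrast to the compatibility framework [17], no assumption links the target to the marginal.

Some consequences make no mention of unlabeled data. For example, Long [8] proved that every consistent learner attains the rate $D/n$ for homogeneous halfspaces on the sphere. We obtain the same for the orbit of any classifier under any measure-preserving group, provided the orbit has finite VC dimension.

The main ingredient, new to our knowledge, is that almost half of the movement of any path in a VC class can be forecast with $O(D)$ bits of advice per step. It can be viewed as a dynamic relative of the low out-degree orientations of one-inclusion graphs [18]. We turn it into a potential using Vovk's aggregating algorithm [19] and value iteration. We also use the fact that uniform convergence inside a fixed small set costs no logarithm, an idea familiar from [5, 10, 20].

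## 2 Classifiers as Sets

Throughout, $1\le D\le\min(n,m)$, and $C$ denotes an absolute constant that may change between occurrences. We make the usual measurability assumptions on $F$. Fix $\gamma\in(0,1]$ and put
$$\theta=\gamma/66,\qquad \lambda=\theta n.$$

Let $d(f,g)=P_X(f\ne g)$. Its empirical versions are $d_n$ on $X_1,\dots,X_n$ and $\hat d$ on the unlabeled sample. In the realizable case, $\epsilon(g)=d(f_0,g)$ and $\hat\epsilon(g)=d_n(f_0,g)$. The empirical measure of $X_1,\dots,X_n$ is $P_n$.

Let $U=\{n+1,\dots,n+m\}$, and write $|A|=\#A/m$ for $A\subseteq U$. Each $f\in F$ has a *trace* $\{j\in U\mid f(X_j)=1\}$, which we also denote by $f$. Then $\hat d(f,g)=|f\triangle g|$. The traces form a finite family $G$ of VC dimension at most $D$.

We use three known facts.

**(F1)** Under any probability measure, and for $0<\eta\le1$, a class of VC dimension at most $D$ has an $\eta$-cover in the disagreement metric of size at most $e(D+1)(2e/\eta)^D\le(30/\eta)^D$ [21].

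**(F2)** With probability at least $1-\delta'$, all $f,g\in F$ satisfy
$$|d(f,g)-\hat d(f,g)|\le\theta\hat d(f,g)+\beta,\qquad \beta=C\,\frac{D\ln(em/D)+\ln(1/\delta')}{\theta m}.$$
This is the relative deviation bound [22, Section 5.1] applied to the sets $\{f\ne g\}$. An unlabeled sample with this property is called *good*.

**(F3)** For a class of sets of VC dimension at most $D$ and the empirical measure $Q_N$ of $N$ independent points from $Q$, we have $\mathbb E\sup_B|Q(B)-Q_N(B)|\le c_0\sqrt{D/N}$, with $c_0$ an absolute constant [23].

We need (F3) in a localized form.

**Lemma 1.** *Let $\mathcal B$ be a class of sets of VC dimension at most $D$, let $K\subseteq\mathcal X$ be fixed, and let $Z_K=\sup_{B\in\mathcal B}(P_X-P_n)(B\cap K)$. Then*
$$\mathbb E e^{\lambda Z_K}\le 2\exp\big(c_0^2D+3\theta\lambda P_X(K)\big).$$

*Proof.* We may assume $\mu=nP_X(K)>0$. Let $N$ be the number of sample points in $K$, and let $Q=P_X(\cdot\mid K)$. Then $nZ_K\le|N-\mu|+\xi$, where $\xi=N\sup_B|Q(B)-Q_N(B)|$. By (F3) and the bounded differences inequality,
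$$\mathbb E[e^{\theta\xi}\mid N]\le\exp\big(\theta c_0\sqrt{DN}+\theta^2N/8\big)\le\exp\big(c_0^2D+\theta^2N/2\big).$$
Since $N$ is binomial, $\mathbb Ee^{tN}\le e^{\mu(t+t^2)}$ for $t\le1$. Taking $t=\pm\theta+\theta^2/2$ gives $\mathbb E e^{\theta|N-\mu|+\theta^2N/2}\le2e^{3\theta^2\mu}$. □

## 3 The Potential and the Bound

We first construct the potential from $G$ by a deterministic argument. We then derive the bound and examine how far it can be improved.

### 3.1 Forecasting a Path

Suppose sets $f_0,f_1,\dots,f_T\in G$ are revealed one at a time. (In Sections 3.1 and 3.2, $f_0$ is simply the start of the path.) A *forecaster* is a rule that outputs a set $p_t\subseteq U$ after seeing $f_0,\dots,f_{t-1}$. The forecast $p_t=f_{t-1}$ has total error equal to the length of the path.

For singletons one can do twice as well. The point about to be added is unpredictable, but the point about to be removed is known, so $p_t=\emptyset$ halves the error. Every VC class behaves similarly. On a long path about half of the movement undoes earlier movement, and it therefore takes place inside sets that are already known.

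**Theorem 1.** *Let $T$ be a power of two and $0<\rho\le1$. There is a finite family $\Omega$ of forecasters with*
$$\ln\#\Omega\le D\ln(31/\rho)+2TD\ln(620/\theta)$$
*such that for every path $f_0,\dots,f_T$ in $G$, some forecaster in $\Omega$ achieves*
$$\sum_{t=1}^T|p_t\triangle f_t|\le\Big(\frac12+\theta\Big)\sum_{t=1}^T|f_{t-1}\triangle f_t|+\rho.$$

*Proof.* For $K\subseteq U$ and $f\in G$, the family $\{K\cap(f\triangle g)\mid g\in G\}$ has VC dimension at most $D$. Apply (F1) to the uniform distribution on $K$. This lets us fix a list $\mathcal N(K,f,\eta)$ of exactly $\lfloor(31/\eta)^D\rfloor$ sets, with repetitions allowed, that contains $\emptyset$ and has an entry within distance $\eta|K|$ of every member of the family.

Consider the dyadic intervals $I=(a,b]$ of $(0,T]$. We say that $I$ has height $h$ if $b-a=2^h$. Put
$$A_I=f_a\triangle f_b,\qquad \ell_I=\sum_{t\in I}|f_{t-1}\triangle f_t|,\qquad \eta_h=\theta2^{-h}/5.$$

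A forecaster is specified by one list position for each dyadic interval. These positions define guesses $M_I$ for $A_I$ from the top down. The guess for $(0,T]$ is read from $\mathcal N(U,f_0,\rho)$. If $I=(a,b]$ has height $h\ge1$ and halves $I'=(a,c]$ and $I''=(c,b]$, then
$$M_{I'}\text{ is read from }\mathcal N(M_I,f_a,\eta_h),\qquad M_{I''}\text{ is read from }\mathcal N(M_I\cup A_{I'},f_c,\eta_h).$$
By induction, $M_{(a,b]}$ depends on the path only through $f_0,\dots,f_a$. Hence $p_t=f_{t-1}\triangle M_{(t-1,t]}$ is a legitimate forecast. The number of forecasters satisfies
$$\ln\#\Omega\le D\ln\frac{31}\rho+\sum_{h\ge1}\frac{T}{2^h}\,2D\ln\frac{155\cdot2^h}{\theta}= D\ln\frac{31}\rho+2TD\ln\frac{620}\theta .$$

Now fix a path and choose the positions from the top down. At the root take an entry nearest to $A_{(0,T]}$. For $I'$ take one nearest to $M_I\cap A_{I'}$, and for $I''$ one nearest to $(M_I\cup A_{I'})\cap A_{I''}$. Since $\emptyset$ is always available, $|M_I|\le2|A_I|$ for every $I$.

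Let $e_I=|M_I\triangle A_I|$. Then
$$\begin{aligned}
e_{I'}+e_{I''}&\le|A_{I'}\setminus M_I|+|A_{I''}\setminus(M_I\cup A_{I'})|+\eta_h\big(2|M_I|+|A_{I'}|\big)\\
&\le|(A_{I'}\cup A_{I''})\setminus M_I|+5\eta_h\ell_I\\
&\le e_I+|A_{I'}\cap A_{I''}|+\theta2^{-h}\ell_I ,
\end{aligned}$$
where the last step uses $A_I=A_{I'}\triangle A_{I''}$. The same identity gives $2|A_{I'}\cap A_{I''}|=|A_{I'}|+|A_{I''}|-|A_I|$. Therefore $r_I=e_I-|A_I|/2$ satisfies
$$r_{I'}+r_{I''}\le r_I+\theta2^{-h}\ell_I .$$
At the root, $r_I\le\rho$. The intervals of each height partition $(0,T]$, so the values $r_I$ at height zero sum to at most $\rho+\theta\ell_{(0,T]}$. Since $e_{(t-1,t]}=|p_t\triangle f_t|$, this is the claim. □

### 3.2 Constructing the Potential

Theorem 1 is an amortized statement about whole paths. A potential turns it into a statement about single steps. For a probability distribution $q$ on the subsets of $U$, define
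$$L(q,g)=-\frac1\lambda\ln\sum_{p\subseteq U}q(p)e^{-\lambda|p\triangle g|}.$$
This loss is nonnegative, and it is continuous and convex in $q$. Put $\alpha=1/2+\theta$.

**Theorem 2.** *There are a function $\phi\colon G\to\mathbb R$ and distributions $q_f$, $f\in G$, such that for all $f,g\in G$,*
$$L(q_f,g)\le\alpha|f\triangle g|+\phi(g)-\phi(f)+\frac{CD\ln(1/\theta)}{\lambda}.\tag{2}$$
*Moreover, $\phi(g)-\phi(f)\le\alpha|f\triangle g|$ and $0\le\phi\le CD\ln(1/\theta)\ln(en/D)/\lambda$.*

*Proof.* For $V\colon G\to\mathbb R$, let
$$(\Gamma V)(f)=\min_q\max_{g\in G}\big[L(q,g)-\alpha|f\triangle g|+V(g)\big].$$
Taking $g=f$ shows that $\Gamma V\ge V$. By the triangle inequality, $\Gamma V$ is $\alpha$-Lipschitz. Finally, $\Gamma$ is convex in $V$, as one sees by mixing minimizing distributions.

Set $V_0=0$ and $V_{t+1}=\Gamma V_t$. Let $T$ be the power of two in $[\ln(en/D),2\ln(en/D))$, and take $\Omega$ from Theorem 1 with $\rho=D/n$. We claim that
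$$V_T\le\rho+\frac{\ln\#\Omega}{\lambda}\le\frac{CTD\ln(1/\theta)}{\lambda}.\tag{3}$$

To see this, start from any $f_0\in G$ and build a path as follows. Given $f_0,\dots,f_{t-1}$, draw $\omega\in\Omega$ with probability proportional to $\exp(-\lambda\sum_{s<t}|p_s^\omega\triangle f_s|)$, and let $q_t$ be the distribution of its forecast $p_t^\omega$. By the definition of $\Gamma$, there is an $f_t$ with
$$V_{T-t+1}(f_{t-1})\le L(q_t,f_t)-\alpha|f_{t-1}\triangle f_t|+V_{T-t}(f_t).$$
The losses telescope, and Theorem 1 gives
$$\sum_tL(q_t,f_t)=-\frac1\lambda\ln\Big(\frac1{\#\Omega}\sum_\omega e^{-\lambda\sum_t|p^\omega_t\triangle f_t|}\Big)\le\alpha\sum_t|f_{t-1}\triangle f_t|+\rho+\frac{\ln\#\Omega}\lambda .$$
Summing the preceding inequalities over $t$ proves (3).

Let $W=\frac1T\sum_{t=0}^{T-1}V_t$. Then $W$ is $\alpha$-Lipschitz and $0\le W\le V_T$. By convexity,
$$\Gamma W\le\frac1T\sum_{t=1}^TV_t=W+\frac{V_T}{T}.$$
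Take $\phi=\max W-W$, and let $q_f$ attain the minimum in $(\Gamma W)(f)$. □

### 3.3 The Bound

It remains to bring in the labeled sample. Fix $f\in F$ and a forecast $p$. If $p$ is much closer to $g$ than $f$ is, then part of the region where $f$ and $g$ disagree was known in advance, and a random sample is unlikely to miss that part.

The set $p$ is defined only on the unlabeled points. We therefore replace it by a mixture of disagreement regions, which are defined on all of $\mathcal X$.

**Lemma 2.** *Fix a good unlabeled sample, $f\in F$, and $p\subseteq U$. With the expectation taken over $X_1,\dots,X_n$,*
$$\mathbb E\sup_{g\in F}\exp\Big(\lambda\big[(1-9\theta)\hat d(f,g)-|p\triangle g|-d_n(f,g)\big]\Big)\le\exp\big(CD\ln(1/\theta)+2\lambda\beta\big).$$

*Proof.* Write $B_g=\{x\mid f(x)\ne g(x)\}$, $\hat B_g=f\triangle g\subseteq U$, and $M=f\triangle p$. Put
$$a(g)=\hat d(f,g)-|p\triangle g|=2|M\cap\hat B_g|-|M|.$$
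The exponent in the statement is $\lambda[a(g)-9\theta\hat d(f,g)-d_n(f,g)]$, so classifiers with $a(g)\le0$ contribute at most 1. Divide the others into the cells
$$H_{jk}=\{g\mid j<\lambda a(g)\le j+1,\ \ k-1<\lambda\hat d(f,g)\le k\},\qquad 0\le j<k.$$

Fix a nonempty cell. Let $v=\sum_hw_h\mathbf 1_{\hat B_h}$ be the point of least norm in the convex hull of the finitely many vectors $\mathbf 1_{\hat B_h}$, $h\in H_{jk}$. The inner product is normalized so that $\langle\mathbf 1_A,\mathbf 1_B\rangle=|A\cap B|$. For every $g$ in the cell,
$$\sum_hw_h|\hat B_h\cap\hat B_g|=\langle v,\mathbf 1_{\hat B_g}\rangle\ge\|v\|^2\ge2\langle v,\mathbf 1_M\rangle-|M|=\sum_hw_ha(h)\ge\frac j\lambda .$$

We have $2P_X(B_h\cap B_g)=d(f,h)+d(f,g)-d(g,h)$, and the same identity holds on $U$. Since the sample is good,
$$P_X(B_h\cap B_g)\ge|\hat B_h\cap\hat B_g|-2\theta k/\lambda-3\beta/2,\qquad P_X(B_h)\le2k/\lambda+\beta .$$
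Let $\bar Z=\sum_hw_hZ_{B_h}$, where $Z$ is as in Lemma 1 for the class $\{B_g\mid g\in F\}$. Then every $g$ in the cell satisfies
$$\lambda d_n(f,g)\ge\lambda\sum_hw_hP_n(B_h\cap B_g)\ge j-2\theta k-\tfrac32\lambda\beta-\lambda\bar Z .$$
The exponent is thus at most $2-7\theta k+\frac32\lambda\beta+\lambda\bar Z$ throughout the cell.

The weights $w_h$ and the sets $B_h$ do not depend on $X_1,\dots,X_n$. Jensen's inequality and Lemma 1 therefore give
$$\mathbb Ee^{\lambda\bar Z}\le2\exp\big(c_0^2D+6\theta k+3\theta\lambda\beta\big).$$
So the cell contributes at most $2\exp(2+c_0^2D+2\lambda\beta-\theta k)$. Sum over the cells, using $\sum_{k\ge1}ke^{-\theta k}\le\theta^{-2}$. □

Define the potential of $g\in F$ by $\psi(g)=(2+\gamma)\phi(g)$, where $\phi$ is evaluated at the trace of $g$. It depends only on $G$, $D$, $n$, and $\gamma$, and it takes finitely many values. Combining the preceding results gives our main theorem.

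**Theorem 3.** *The potential satisfies*
$$0\le\psi\le C\,\frac{\ln(2/\gamma)}{\gamma}\cdot\frac{D\ln(en/D)}n .$$
*For $\delta,\delta'\in(0,1)$, let*
$$\Delta=\frac C\gamma\left(\frac{D\ln(2/\gamma)+\ln(1/\delta)}n+\frac{D\ln(em/D)+\ln(1/\delta')}m\right).$$
*With probability at least $1-\delta'$ over the unlabeled sample, both of the following hold.*

*(a) For every $f\in F$ and every $\delta$, with probability at least $1-\delta$ over $X_1,\dots,X_n$,*
$$d(f,g)\le(2+\gamma)\,d_n(f,g)+\psi(g)-\psi(f)+\Delta\qquad\text{for all }g\in F.\tag{4}$$

*(b) For all $f,g\in F$, we have $\psi(g)-\psi(f)\le(1+\gamma)d(f,g)+\Delta$.*

*Proof.* The range of $\psi$ is given by Theorem 2. Fix a good unlabeled sample and $f\in F$. By (2), for every $g$,
$$e^{-\lambda[\alpha\hat d(f,g)+\phi(g)-\phi(f)]}\le e^{CD\ln(1/\theta)}\sum_pq_f(p)e^{-\lambda|p\triangle g|}.$$
Multiply by $\exp(\lambda[(1-9\theta)\hat d(f,g)-d_n(f,g)])$, take the supremum over $g$, and apply Lemma 2 to each $p$. This gives
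$$\mathbb E\sup_g e^{\lambda[(\frac12-10\theta)\hat d(f,g)-d_n(f,g)-\phi(g)+\phi(f)]}\le e^{CD\ln(1/\theta)+2\lambda\beta}.$$
By the choice of $\theta$ and the goodness of the sample,
$$\frac{d}{2+\gamma}\le\Big(\frac12-11\theta\Big)d\le\Big(\frac12-10\theta\Big)\hat d+\beta .$$
Hence
$$\mathbb E\exp\Big(\frac\lambda{2+\gamma}\sup_g\big[d(f,g)-(2+\gamma)d_n(f,g)-\psi(g)+\psi(f)\big]\Big)\le e^{CD\ln(1/\theta)+3\lambda\beta},\tag{5}$$
and Markov's inequality proves (a).

For (b), goodness gives $\hat d\le(1+2\theta)(d+\beta)$. It remains to use the Lipschitz property of $\phi$ and the inequality $(2+\gamma)\alpha(1+2\theta)\le1+\gamma$. □

### 3.4 Properties of the Bound

For fixed $\gamma$ and $\delta'$, taking $m$ of order $n\ln(en/D)$ makes $\Delta=O((D+\ln(1/\delta))/n)$. By (4), a minimizer of $\psi$ over $F_0$ then has error of that order.

Neither sample size can be improved in general. The labeled term matches the lower bound of [6], which holds even for a known marginal. Further, for every $D$ there is a class on which all proper learners need $\Omega((D/\varepsilon)\ln(1/\varepsilon))$ examples to reach error $\varepsilon$ at a fixed high confidence [7]. Our learner is proper and uses $n+m$ examples in all. So $m=\Omega(n\ln(n/D))$ is necessary when $n/D$ is large.

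The constant 2 is also optimal. Consider the singletons on $N=\lceil2n/\ln n\rceil$ equally likely points. Given any $\psi$, let $f$ maximize it. With probability tending to one, the sample misses the point of some $g$, and $d_n(f,g)=(1+o(1))/N$. But $d(f,g)=2/N$, $\psi(g)\le\psi(f)$, and $1/n=o(1/N)$. Thus (4) fails for every coefficient below 2 if the remainder is to be $O(1/n)$.

Finally, one could hope for a single potential that serves all sample sizes. This is impossible even when $P_X$ is known.

**Theorem 4.** *There is an absolute constant $D_0$ such that for every $\kappa\ge1$, some class $F$ of VC dimension at most $D_0$, on a finite set with the uniform distribution, admits no function $\psi$ with the following property: for all $n$ and $f\in F$, with probability at least $1/2$,*
$$d(f,g)\le\kappa\,d_n(f,g)+\psi(g)-\psi(f)+\kappa/n\qquad\text{for all }g\in F.$$

*Proof.* In this proof, classifiers are subsets of $\mathcal X$. Put $N=\lceil4^{2\kappa+2}\rceil$. Any such $\psi$ has two properties.

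(i) Letting $n\to\infty$ shows that $\psi(g)-\psi(f)\ge-\kappa\,d(f,g)$.

(ii) If $f\triangle g_1,\dots,f\triangle g_N$ are disjoint and each has probability $R$, then $\psi(g_i)-\psi(f)\ge R/2$ for some $i$. Indeed, take $n=\lceil2\kappa/R\rceil$. Each set is missed with probability $(1-R)^n\ge4^{-2\kappa-1}$, and these events are pairwise negatively correlated. By Chebyshev's inequality some set is missed with probability at least $3/4$. With positive probability the assumed bound holds as well, and it gives the claim.

*Construction.* We define linearly ordered sets called blocks. A block of level 0 is a point. If blocks of level $k-1$ have $w$ points, a block $Q$ of level $k$ consists of $w$ consecutive runs of $v=4N^2w$ points. Write $(x,y)$ for point $y$ of run $x$, where $0\le x<w$ and $0\le y<v$. For $0\le i<N$ and $0\le t<v$, define the *lines* and *strips*
$$\Lambda_{i,t}=\{(x,y)\mid y\equiv ix+iv/N+t \pmod v\},\qquad S_{i,t}=\bigcup_{s<t}\Lambda_{i,s}.$$
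For fixed $i$, the lines partition $Q$. Since $Nw=v/(4N)$, lines with different indices share at most one point, and the $N$ strips $S_{i,v/(2N)}$ are disjoint. Each line, with the inherited order, is regarded as a block of level $k-1$.

Put $\mathcal C(Q)=\{\emptyset,Q\}$ at level 0. At higher levels, let $\mathcal C(Q)$ consist of all sets $S_{i,t}\cup A$ with $A\in\mathcal C(\Lambda_{i,t})$. Let $\mathcal X$ be a block of high level, and let $F$ consist of the members of $\mathcal C(\mathcal X)$ and their complements.

*No potential exists.* Define
$$s_0=-\kappa,\qquad s_k=\frac1{4N}+\Big(1-\frac1{2N}\Big)s_{k-1}.$$
Suppose $E$ is disjoint from a block $Q$ of level $k$, and $E\cup A\in F$ for all $A\in\mathcal C(Q)$. We claim that $\psi(E\cup Q)-\psi(E)\ge s_kP_X(Q)$.

For $k=0$ this is (i). For $k\ge1$, property (ii) supplies an $i$ for which adding $S_{i,v/(2N)}$ to $E$ raises $\psi$ by at least $P_X(Q)/(4N)$. Now add the remaining lines $\Lambda_{i,t}$ in order, applying the induction hypothesis to each. This proves the claim.

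Since $s_k\to1/2$, we get $\psi(\mathcal X)>\psi(\emptyset)$ when the level of $\mathcal X$ is high enough. The same argument for $A\mapsto\psi(\mathcal X\setminus A)$ gives the opposite inequality, a contradiction.

*The VC dimension is bounded.* We count the traces of $\mathcal C(\mathcal X)$ on a set $\Sigma$ of $s\ge2$ points. The blocks form a tree in which the children of a block are its lines. A set $A\in\mathcal C(\mathcal X)$ is specified by a branch of this tree and a final bit. Let $Q$ be the last block on the branch that contains two points of $\Sigma$, and fix such a pair. There are at most $s^2$ pairs.

The blocks containing the pair form a single path from the root. So there are at most $s$ possibilities for $\Sigma\cap Q$. For a point of $\Sigma\setminus Q$, membership in $A$ is decided where that path leaves the point, and is therefore already determined.

On $\Sigma\cap Q$, the set $A$ is a strip of $Q$ together with at most one more point. There are two cases.

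- The block $Q$ is the last one on the path with this intersection. Then $Q$ is determined. With $z=y-ix-iv/N\in(-v,v)$, the strip is $\{0\le z<t\}\cup\{z<t-v\}$. It is a fixed Boolean combination of three half-planes, which leaves at most $(s+1)^9$ traces.
- Otherwise $\Sigma\cap Q$ lies on a line of $Q$. Because $Nw<v$, a strip meets a line in an interval or the complement of an interval, in the order of $\mathcal X$. This leaves at most $2(s+1)^2$ traces over all such $Q$.

Thus $F$ has at most $Cs^{13}$ traces on $\Sigma$, whatever $N$ and the level are. □

## 4 Consequences of the Bound

We now apply Theorem 3 to version spaces, to learners that never see unlabeled data, and to corrupted samples.

### 4.1 The Errors of Consistent Classifiers

The unknown quantity in (4) is the potential of the target. In the realizable case it can be replaced by the observable value $\psi_0=\min_{g\in F_0}\psi(g)$. The resulting bound is nearly exact.

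**Corollary 1.** *In the realizable case, with probability at least $1-\delta-\delta'$, every $g\in F_0$ satisfies*
$$\epsilon(g)-\Delta\le\psi(g)-\psi_0\le(1+\gamma)\epsilon(g)+2\Delta .$$

*Proof.* For $g\in F_0$, inequality (4) reads $\epsilon(g)\le\psi(g)-\psi(f_0)+\Delta$. Since $\epsilon\ge0$ and $f_0\in F_0$, it follows that $\psi(f_0)-\Delta\le\psi_0\le\psi(f_0)$. This gives the left inequality. Together with Theorem 3(b), it also gives the right one. □

At this accuracy, the labels decide only which classifiers are consistent. How the consistent classifiers compare with one another is settled by the unlabeled data, in the same way for every target.

### 4.2 Targets for Which Every ERM Attains the Optimal Rate

For a fixed $P_X$, take $\delta'=1/2$, take $m$ so large that the unlabeled term of $\Delta$ is below the labeled one, and fix one good unlabeled sample. This gives a deterministic potential. It can be used in an analysis even if the learner does not know it.

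**Corollary 2.** *Fix $P_X$ and $n$.*

*(a) Within distance $CD\ln(en/D)/n$ of every $f\in F$ there is a target $f^*\in F$ such that, for every $\delta$, with probability at least $1-\delta$ all $g\in F$ satisfy*
$$\epsilon(g)\le6\hat\epsilon(g)+C\,\frac{D+\ln(1/\delta)}n .$$

*(b) Suppose $F$ is the orbit of one classifier under a group of $P_X$-preserving transformations of $\mathcal X$. Then for every target in $F$, with probability at least $1-\delta$ all $g\in F$ satisfy*
$$\epsilon(g)\le(2+\gamma)\hat\epsilon(g)+C\,\frac{D\ln(2/\gamma)+\ln(1/\delta)}{\gamma n}.$$

*Proof.* (a) Take $\gamma=1$, and let $f^*$ maximize $\psi(\cdot)-d(f,\cdot)/2$ to within $D/n$. Comparison with $f$ gives $d(f,f^*)\le2\max\psi+2D/n$. Comparison with $g$ gives $\psi(g)-\psi(f^*)\le d(f^*,g)/2+D/n$. Substitute this into (4).

(b) If the target maximizes $\psi$, the potential difference in (4) is nonpositive and can be dropped. Each transformation $\tau$ in the group permutes $F$ by $g\mapsto g\circ\tau$, and it preserves $d$ and the distribution of the sample. So the resulting statement has the same probability for every target. □

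Part (b) covers, under any spherically symmetric distribution, the rotations of a fixed polytope, polynomial threshold function, or thresholded ReLU network. Long's theorem [8] is the case of a homogeneous halfspace. For all these classes the radius of the version space, which is the leading term of the bound in [1], is $O((D+\ln(1/\delta))/n)$.

Potential differences also telescope. Suppose each of $f_1,\dots,f_T\in F$ is chosen, in any way, to be consistent with $n$ fresh examples labeled by its predecessor. By (5) and Jensen's inequality, $\mathbb E\,d(f_{t-1},f_t)\le\mathbb E[\psi(f_t)-\psi(f_{t-1})]+CD/n$. Hence
$$\sum_{t=1}^T\mathbb E\,d(f_{t-1},f_t)\le\frac{CD}{n}\big(T+\ln(en/D)\big).$$
A chain of arbitrary ERMs thus pays the logarithm only once.

### 4.3 Extensions to Corrupted Samples and Regression

Let the sample be labeled by $f_0\in F$. Suppose an adversary who sees all the data replaces up to $k$ labeled examples arbitrarily, as in the nasty noise model [24]. It then adds any number of correctly labeled examples, as in the monotone model [25]. The unlabeled sample is left intact. The additions alone are known to spoil the optimal learners based on majority votes or one-inclusion graphs [25].

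Let $\mathrm{err}(g)$ be the number of mistakes of $g$ on the resulting sample, and put
$$J(g)=(2+\gamma)\,\mathrm{err}(g)/n+\psi(g).$$

**Corollary 3.** *With probability at least $1-\delta-\delta'$, for every $k$, every action of the adversary, and every $g\in F$,*
$$d(f_0,g)\le J(g)-\min_FJ+6k/n+\Delta .$$

*Proof.* We have $nd_n(f_0,g)\le\mathrm{err}(g)+k$. Also $\mathrm{err}(f_0)\le k$, so $\psi(f_0)\ge\min_FJ-3k/n$. Substitute both into (4). □

A minimizer of $J$ therefore has error at most $6k/n+\Delta$, without knowing $k$. We have not optimized the coefficient of $k/n$; see [26] for the effect of clean unlabeled data on that coefficient.

If there is no target, fix any $f\in F$ and regard the labels that disagree with it as corruptions. With the same probability, a minimizer of $J$ has generalization error at most $\epsilon(f)+6\hat\epsilon(f)+\Delta$.

Theorem 3 also holds for $[0,1]$-valued classes of pseudo-dimension at most $D$ under the absolute loss. Attach an independent uniform $u\in[0,1]$ to each input and use the classifiers $\mathbf 1[u<f(x)]$. Their disagreement probability is $\mathbb E|f(X)-g(X)|$. In (5), Jensen's inequality allows the thresholds of the labeled inputs to be averaged out. This replaces $d_n$ by the empirical absolute difference.

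## 5 Future Work

Our potential is defined by $O(\log n)$ rounds of value iteration, but each round is a convex program of exponential size. It would be useful to find efficiently computable potentials for concrete classes, such as halfspaces under arbitrary marginals, and to learn how they relate to familiar quantities such as the margin on unlabeled data.

Theorem 4 shows that a potential shared by all sample sizes loses an unbounded factor. The loss in our example grows very slowly, and its true order is open. It would also be interesting to find conditions weaker than symmetry under which the potential can be taken to be constant, so that every ERM attains the optimal rate for every target.

## References

1. Kääriäinen, M.: Generalization error bounds using unlabeled data. In: COLT (2005) 127–142
2. Vapnik, V.N.: *Statistical Learning Theory*. Wiley (1998)
3. Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K.: Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM* **36** (1989) 929–965
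4. Auer, P., Ortner, R.: A new PAC bound for intersection-closed concept classes. *Machine Learning* **66** (2007) 151–163
5. Hanneke, S.: The optimal sample complexity of PAC learning. *Journal of Machine Learning Research* **17** (2016)
6. Ehrenfeucht, A., Haussler, D., Kearns, M., Valiant, L.: A general lower bound on the number of examples needed for learning. *Information and Computation* **82** (1989) 247–261
7. Bousquet, O., Hanneke, S., Moran, S., Zhivotovskiy, N.: Proper learning, Helly number, and an optimal SVM bound. In: COLT (2020)
8. Long, P.M.: An upper bound on the sample complexity of PAC-learning halfspaces with respect to the uniform distribution. *Information Processing Letters* **87** (2003) 229–234
9. Balcan, M.F., Long, P.M.: Active and passive learning of linear separators under log-concave distributions. In: COLT (2013)
10. Giné, E., Koltchinskii, V.: Concentration inequalities and asymptotic results for ratio type empirical processes. *Annals of Probability* **34** (2006) 1143–1216
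11. Bshouty, N.H., Li, Y., Long, P.M.: Using the doubling dimension to analyze the generalization of learning algorithms. *Journal of Computer and System Sciences* **75** (2009) 323–335
12. Zhivotovskiy, N., Hanneke, S.: Localization of VC classes: Beyond local Rademacher complexities. *Theoretical Computer Science* **742** (2018) 27–49
13. Golovnev, A., Pál, D., Szörényi, B.: The information-theoretic value of unlabeled data in semi-supervised learning. In: ICML (2019)
14. Dughmi, S., Pour, A.F.: Relatively smart: A new approach for instance-optimal learning. arXiv:2603.01346 (2026)
15. Asilis, J., Devic, S., Dughmi, S., Sharan, V., Teng, S.H.: Proper learnability and the role of unlabeled data. arXiv:2502.10359 (2025)
16. Bazinet, M., Zantedeschi, V., Germain, P.: Bound to disagree: Generalization bounds via certifiable surrogates. arXiv:2602.23128 (2026)
17. Balcan, M.F., Blum, A.: A discriminative model for semi-supervised learning. *Journal of the ACM* **57** (2010)
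18. Haussler, D., Littlestone, N., Warmuth, M.K.: Predicting {0,1}-functions on randomly drawn points. *Information and Computation* **115** (1994) 248–292
19. Vovk, V.: Aggregating strategies. In: COLT (1990)
20. Simon, H.U.: An almost optimal PAC algorithm. In: COLT (2015)
21. Haussler, D.: Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A* **69** (1995) 217–232
22. Boucheron, S., Bousquet, O., Lugosi, G.: Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics* **9** (2005) 323–375
23. Devroye, L., Lugosi, G.: *Combinatorial Methods in Density Estimation*. Springer (2001)
24. Bshouty, N.H., Eiron, N., Kushilevitz, E.: PAC learning with nasty noise. *Theoretical Computer Science* **288** (2002) 255–275
25. Larsen, K.G., Pabbaraju, C., Shetty, A.: Learning with monotone adversarial corruptions. In: ALT (2026). arXiv:2601.02193
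26. Blanc, G.: Robust learning with optimal error. arXiv:2604.02555 (2026)
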